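Claude

*Autonomous unpublished manuscript*

Note

# An $n^{k-o(k)}$ lower bound under SETH for the min–max–min robust selection problem with $k$ alternatives and budgeted uncertainty

**Keywords:** Discrete optimization; Budgeted uncertainty; Selection problem; Min–max–min; Fine-grained complexity

**Abstract.** A robust problem of preparing $k$ alternative selections, each of $p$ out of $n$ representatives, is considered. The costs belong to a continuous budgeted uncertainty set, $k$ is fixed, and $p$ is part of the input. For $p=1$, an $O(n^2\log n)$ time algorithm is known for all $k$. It is proved that, under the Strong Exponential Time Hypothesis (SETH), the general problem cannot be solved in $O(n^{(1-\varepsilon)k})$ time for any $\varepsilon>0$ and any $k$ sufficiently large in terms of $\varepsilon$. The bound holds for unit budget and two distinct nominal costs, and it extends to approximation schemes. An $O(n^{k+1}\log n)$ time algorithm shows that the exponent is asymptotically tight. For $k=2$ and polynomially bounded integer data, the problem is solved in $n^2\log^{O(1)}n$ time and is shown to be 3SUM-hard.

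## 1. Introduction

We investigate how the time needed to solve a robust selection problem grows with the number of alternatives. Let $N=\{1,\dots,n\}$ be a set of *representatives*. The cost of representative $i$ is $\underline c_i+d_iz_i$, where $\underline c_i$ and $d_i$ are given non-negative rational numbers. For a given budget $\Gamma\ge0$, an adversary chooses the vector $z$ from

$$Z=\Big\{z\in[0,1]^n \;\Big|\; \sum_{i\in N}z_i\le\Gamma\Big\}.$$

Let $X^{(p)}$ be the set of 0–1 vectors of length $n$ with exactly $p$ ones.

**Problem $p$-Min-Max-Min:**

$$\Delta^*=\min_{X\subseteq X^{(p)},\,1\le|X|\le k}\ \max_{z\in Z}\ \min_{x\in X}\ \sum_{i\in N}(\underline c_i+d_iz_i)x_i .$$

A set $X$ is called a *solution*, and its max–min value is its *cost*. For example, a shipper who needs $p$ carriers may approve $k$ teams in advance and hire the cheapest team when the prices become known.

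Throughout, $p$ is part of the input, $k$ is fixed, and the constants in $O(\cdot)$ may depend on $k$.

Chassein and Goerigk [6] reduced the problem to $O(n^{2k-1})$ subproblems, and Tan and Gao [20] lowered this number to $O(n^k)$. For $p=1$, Brauner, Gurevsky and Kovalyov [3] removed $k$ from the exponent by giving an $O(n^2\log n)$ time algorithm. They asked whether their technique extends to several representatives, and what the complexity of the general problem is.

We show that, under SETH, only a vanishing fraction of $k$ can be removed from the exponent when $p$ is unrestricted. The results are as follows.

- In Section 3, we prove under SETH that $O(n^{(1-\varepsilon)k})$ time is impossible for every $\varepsilon>0$ and all $k\ge k_0(\varepsilon)$. This holds even if $\Gamma=1$, $p=n/2$, and a relative error of $1/(k2^kn)$ is allowed.
- In Section 4, we give an exact $O(n^{k+1}\log n)$ time algorithm and a $(1+\delta)$-approximation algorithm running in $O(\delta^{1-k}n^2\log n)$ time. Both match the lower bound up to a factor $1+o(1)$ in the exponent as $k$ grows.
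- In Section 5, we solve the case $k=2$ with polynomially bounded integer data in $n^2\log^{O(1)}n$ time. The earlier bounds are $O(n^4\log n)$ [6] and $O(n^3\log n)$ [20]. We also show that any smaller exponent would carry over to 3SUM.

## 2. Literature review

Bertsimas and Sim [2] showed that a min–max problem with budgeted uncertainty, which is the case $k=1$, reduces to $n+1$ deterministic problems. Buchheim and Kurtz [4] introduced min–max–min combinatorial optimization and proved its NP-hardness for fixed $k$ and general polyhedral uncertainty. Kurtz [16] obtained approximation guarantees for intermediate $k$. Chassein et al. [7] developed exact and heuristic methods for continuous budgets, and Goerigk et al. [10] studied discrete budgets. Other selection models with budgets were classified by Lhomme et al. [17] and Goerigk et al. [9].

The closest earlier work is that of Tan and Gao [20]. They proved that $O(n^k)$ candidate values of the dual parameters suffice, and that a candidate set independent of the feasible set may need $\Omega(n^k)$ elements. As they point out, this does not bound the running time of algorithms. Indeed, a version of their bound applies to $p=1$, where the algorithm of [3] is fast. Our bound is conditional, but it applies to all algorithms for the selection problem.

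SETH originates in the work of Impagliazzo and Paturi [14]. It states that there is no $\varepsilon>0$ such that, for every $\omega$, satisfiability of $\omega$-CNF formulas with $\nu$ variables can be decided in $O(2^{(1-\varepsilon)\nu})$ time. We use the Sparsification Lemma [14,15]: for all $\omega$ and $\eta>0$, there is a constant $\gamma$ such that an $\omega$-CNF formula can be rewritten, in $2^{\eta\nu}\nu^{O(1)}$ time, as a disjunction of at most $2^{\eta\nu}$ $\omega$-CNF formulas on the same variables, in each of which every variable occurs in at most $\gamma$ clauses.

Grouping the variables of a sparse formula and encoding them by digits is a known technique, used for subset sum problems by Pătraşcu and Williams [19] and Abboud et al. [1]. We need an encoding whose total length exceeds the number of variables only by a factor close to one. The table that we use for this purpose resembles the subset-indexed placement in coded caching, due to Maddah-Ali and Niesen [18].

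## 3. Properties and $n^{(1-\varepsilon)k}$ lower bound for $p$-Min-Max-Min

Index the alternatives by $J=\{0,\dots,k-1\}$, allowing repetitions. For a vector $v$ and an index set $S$, write $v(S)=\sum_{j\in S}v_j$. Let $\Lambda=\{\lambda\in\mathbb R^J_{\ge}\mid\lambda(J)=1\}$.

Vectors $x^j\in X^{(p)}$, $j\in J$, are described by the *patterns* $S_i=\{j\mid x^j_i=1\}$, $i\in N$. A family of patterns is *feasible* if every $j\in J$ belongs to exactly $p$ of them. We start with a known reformulation, see [4,6].

**Observation 1.** *The value $\Delta^*$ is the minimum of*

$$F(y)=\sum_{i\in N}\underline c_iy_i+\max_{z\in Z}\sum_{i\in N}d_iy_iz_i$$

*over all vectors $y$ with $y_i=\lambda(S_i)$, where $\lambda\in\Lambda$ and the patterns are feasible. If $\Gamma=1$, then the second term of $F(y)$ equals $\max_i d_iy_i$.*

**Proof.** Replace the minimum over the alternatives by the minimum over their convex combinations $y=\sum_j\lambda_jx^j$, and apply the minimax theorem. The last statement follows from the definition of $Z$. □

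The reduction passes through the following problem, which is solvable in $O(L^h)$ time by enumeration.

**Problem All-Sums($h$):** Given an integer $L\ge1$ and a set $A_S\subseteq\{0,\dots,L\}$ for every non-empty $S\subseteq\{1,\dots,h\}$, decide whether there are integers $u_1,\dots,u_h$ with $u(S)\in A_S$ for all these $S$.

**Lemma 1.** *Assume SETH. For every $\varepsilon\in(0,1)$ and all sufficiently large $h$, the problem* All-Sums($h$) *cannot be solved in $O(L^{(1-\varepsilon)h})$ time.*

**Proof.** Suppose that, for some $\varepsilon$, such algorithms exist for infinitely many $h$. Fix $\omega$ and apply the Sparsification Lemma with $\eta=\varepsilon/4$. It suffices to decide each resulting formula in $O(2^{(1-3\varepsilon/4)\nu})$ time. The total time is then $O(2^{(1-\varepsilon/2)\nu})$ for every $\omega$, contrary to SETH. We may assume that no clause is empty.

Choose one of the above values $h$, large in terms of $\omega$, $\gamma$ and $\varepsilon$. Put $b=\lceil\sqrt h\rceil$ and $D=b\gamma\omega$, so that $D<h$. Split the variables into $m=\lceil\nu/b\rceil$ *blocks* of $b$ variables, adding dummy variables if needed. Identify the assignments of a block with the integers $0,\dots,2^b-1$. Two distinct blocks are *neighbors* if some clause meets both. Each block has at most $D$ neighbors.

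We first place the blocks in a table with $h$ rows and few empty cells. Suppose that every block $v$ has been given a row $\rho(v)\in\{1,\dots,h\}$. Define

$$E(v)=\{\rho(v')\mid v'\text{ is a neighbor of }v\}\setminus\{\rho(v)\}.$$

For a set $E$ of at most $D$ rows and a row $j\notin E$, let $Y_{E,j}$ be the number of blocks with $E(v)=E$ and $\rho(v)=j$. For each $E$, create $\max_{j\notin E}Y_{E,j}$ columns. Place the blocks with $E(v)=E$ in distinct cells of these columns, each in its row $\rho(v)$. The table has

$$\ell=\sum_E\max_{j\notin E}Y_{E,j}$$

columns. In the column of any block $v$, all cells in the rows $E(v)$ are empty.

To bound $\ell$, choose the rows $\rho(v)$ independently and uniformly at random. By symmetry, the expectation $\mu_E$ of $Y_{E,j}$ is the same for all $j\notin E$. Counting the blocks gives $\sum_E(h-|E|)\mu_E=m$, and hence $\sum_E\mu_E\le m/(h-D)$.

The variable $Y_{E,j}$ is a sum of $m$ indicators. The indicator of $v$ depends only on the rows of $v$ and its neighbors, so it has non-zero covariance with at most $(D+1)^2$ of the indicators. Thus, the variance of $Y_{E,j}$ is at most $m(D+1)^2$, and

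$$\mathbb E\max_{j\notin E}Y_{E,j}\le\mu_E+\sum_{j\notin E}\mathbb E|Y_{E,j}-\mu_E|\le\mu_E+h(D+1)\sqrt m .$$

Consequently, some map $\rho$ satisfies

$$\ell\le\frac m{h-D}+O(\sqrt m).\tag{1}$$

We find one deterministically by minimizing $\ell$ over all $h^m$ maps.

Next, put $B=h2^b$ and $L=B^\ell$. Given a truth assignment, write the value of every block in its cell and write zeros in the empty cells. Let $u_j$ be row $j$ read as a number in base $B$. No carry occurs when any set of rows is added.

For a clause $C$, let $S(C)$ be the set of rows of the blocks that it meets. If $v$ is one of these blocks, then $S(C)\setminus\{\rho(v)\}\subseteq E(v)$. Therefore, *the digit of $u(S(C))$ in the column of $v$ is exactly the value of $v$*. The single number $u(S(C))$ thus determines whether $C$ is satisfied.

Let $A_S$ consist of the numbers $a\in\{0,\dots,L-1\}$ that meet two conditions.

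- Every clause $C$ with $S(C)=S$ is satisfied when each of its blocks takes the digit of $a$ in its column, reduced modulo $2^b$.
- If $S=\{j\}$, then all digits of $a$ are less than $2^b$, and the digits in the empty cells of row $j$ are zero.

By the second condition, every solution of this All-Sums instance encodes a truth assignment. By the first, the encoding of an assignment is a solution if and only if the assignment satisfies the formula. The sets are constructed in $L\nu^{O(1)}$ time.

Finally, (1) gives

$$\log_2L\le\frac{\nu}{h-D}\Big(1+\frac{\log_2h}{b}\Big)+O(\sqrt\nu).$$

Both $D/h$ and $(\log_2h)/b$ tend to zero as $h$ grows. For a large enough $h$, each of the quantities $h^m\nu^{O(1)}$, $L\nu^{O(1)}$ and $L^{(1-\varepsilon)h}$ is therefore $O(2^{(1-3\varepsilon/4)\nu})$. □

The selection problem has only cardinality constraints, so the conditions $u(S)\in A_S$ must be expressed through the costs. Consider positive integer *capacities* $a_1,\dots,a_q$ with positive integer *weights* $w_1,\dots,w_q$. For $\alpha\in\mathbb R^J_{\ge}$, fill each capacity with the largest subset sum of $\alpha$ that fits in it, and define

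$$R(\alpha)=\sum_{i=1}^q w_i\max\{\alpha(S)\mid S\subseteq J,\ \alpha(S)\le a_i\}.$$

Given a threshold $T>0$, put $\bar w=\max_iw_i$. Construct an instance of $p$-Min-Max-Min with $n=2q$, $p=q$, $\Gamma=1$ and

$$(\underline c_i,d_i)=\begin{cases}(\bar w-w_i,\ T/a_i),& i\le q,\\ (\bar w,\ 1),& i>q.\end{cases}\tag{2}$$

**Lemma 2.** *Instance (2) has the following properties.*

*(i) If $R(\alpha)\le T$ for all $\alpha\in\mathbb R^J_\ge$, then $\Delta^*\ge\bar wp$.*

*(ii) If $\alpha\in\mathbb R^J_\ge$ and $0<\alpha(J)\le T$, then $\Delta^*\le\bar wp-(R(\alpha)-T)/\alpha(J)$.*

**Proof.** Every vector $y$ in Observation 1 satisfies $\sum_iy_i=p$. Hence,

$$F(y)=\bar wp-\sum_{i\le q}w_iy_i+\theta,\qquad\text{where }\theta=\max_{i\in N}d_iy_i>0.$$

For property (i), put $\alpha=T\lambda/\theta$. Then $\alpha(S_i)=Ty_i/\theta\le T/d_i=a_i$ for $i\le q$. It follows that $\sum_{i\le q}w_iy_i\le\theta R(\alpha)/T\le\theta$.

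For property (ii), let $S_i$, $i\le q$, attain the maxima in $R(\alpha)$. Each alternative then contains at most $q=p$ representatives. Complete it to exactly $p$ by representatives $i>q$, and take $\lambda=\alpha/\alpha(J)$. We obtain $\sum_{i\le q}w_iy_i=R(\alpha)/\alpha(J)$. Moreover, $d_iy_i\le T/\alpha(J)$ for $i\le q$, and $d_iy_i\le1\le T/\alpha(J)$ for $i>q$. □

We now choose the capacities so that every good vector $\alpha$ is close to a multiple of $(1,2,4,\dots,2^{k-1})$. Let $K=2^k$, and let $L\ge1$ and $M\ge24KL$ be integers. Call the weighted capacities a *ladder* if they are partitioned into groups $s=1,\dots,K-1$ such that:

- the capacities of group $s$ lie in $[sM,sM+L]$, the largest being denoted by $sM+L_s$;
- the capacities equal to $sM+L_s$ have total weight at least $M/2$;
- the total weights $W_s$ of the groups satisfy $\sum_sW_s\le2KM$.

Put $R_0=M\sum_ssW_s$. Let $G_s(t)$ be the total weight of the capacities of group $s$ that are smaller than $sM+t$. For $S\subseteq J$, put $s(S)=\sum_{j\in S}2^j$. Given $\alpha$, define its *offsets* $t_0=0,t_1,\dots,t_{K-1}$ by

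$$\alpha(S)=s(S)M+t_{s(S)} .$$

The offsets are additive, that is, $t_{s(S)}=\sum_{j\in S}t_{2^j}$.

**Lemma 3.** *Every ladder has the following properties.*

*(iii) If $-6KL\le t_s\le L_s$ for $s=1,\dots,K-1$, then*

$$R(\alpha)=R_0+\sum_{s=1}^{K-1}\big[W_st_s-(M+t_s-t_{s-1})\,G_s(t_s)\big].\tag{3}$$

*(iv) If $R(\alpha)\ge R_0-M$, then the components of $\alpha$ can be re-numbered so that the condition of (iii) holds.*

**Proof.** Under the condition of (iii), all offsets have absolute value at most $M/4$. Thus, the subset sums $sM+t_s$ increase with $s$. A capacity of group $s$ is larger than $(s-1)M+t_{s-1}$ and smaller than every subset sum with index above $s$. It is therefore filled to $sM+t_s$ if this sum fits, and to $(s-1)M+t_{s-1}$ otherwise. Summation gives (3).

For property (iv), note that $\sum_iw_ia_i\le R_0+2KML$. The total weighted unused capacity is therefore at most $2KML+M\le3KML$. The largest capacity of each group carries weight at least $M/2$, so its unused part is at most $6KL$. Hence, for each $s\ge1$, some subset sum lies in

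$$[sM-6KL,\ sM+L_s].\tag{4}$$

It follows that each of the $K$ disjoint intervals $[sM-M/4,\,sM+M/4]$, $s=0,\dots,K-1$, contains a subset sum, the empty set serving $s=0$. There are exactly $K$ subsets. Mapping $S$ to the index of the interval containing $\alpha(S)$ thus defines a bijection $\varphi$ onto $\{0,\dots,K-1\}$. For disjoint $S$ and $S'$, the integer $\varphi(S\cup S')-\varphi(S)-\varphi(S')$ has absolute value at most $3/4$, so $\varphi$ is additive.

Re-number the components so that $\varphi(\{j\})$ increases with $j$. Suppose that $\varphi(\{i\})=2^i$ for all $i<j$. The subsets of $\{0,\dots,j-1\}$ then take the values $0,\dots,2^j-1$. Injectivity gives $\varphi(\{j\})\ge2^j$, and equality holds because the value $2^j$ must be attained. By induction, $\varphi(S)=s(S)$ for all $S$. The subset sum in (4) is therefore $sM+t_s$, as required. □

**Theorem 1.** *Assume SETH. For every $\varepsilon\in(0,1)$, there is $k_0$ such that, for every fixed $k\ge k_0$, the problem $p$-Min-Max-Min cannot be solved in $O(n^{(1-\varepsilon)k})$ time. This remains true if $\Gamma=1$, $p=n/2$, the numbers $\underline c_i$ take two distinct values, all data are integers of magnitude $O(n)$, and only a solution of cost at most $\big(1+\frac1{k2^kn}\big)\Delta^*$ is required.*

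**Proof.** Take an instance of All-Sums($h$) with $h=k-1$. Below, $S$ ranges over the $K/2-1$ non-empty subsets of $\{1,\dots,h\}$, so $s(S)$ ranges over $2,4,\dots,K-2$. We may assume that all sets $A_S$ are non-empty. Put $m_S=\min A_S$ and $M=24KL$. Create the following capacities, all of unit weight.

- Group 1 consists of $KM$ copies of $M$.
- Group $s(S)$ consists of $M$ copies of $s(S)M+L$.
- Group $s(S)+1$ contains, for every integer $g$ with $m_S\le g<m_S+M/2$, two copies of $(s(S)+1)M+\max\{a\in A_S\mid a\le g\}$.

There are $q=(2K-2)M$ capacities. In a group of the third kind, $L_{s(S)+1}=\max A_S$, and the largest capacity has at least $M-2L\ge M/2$ copies. Thus, we have a ladder.

Consider any $\alpha$ that satisfies the condition of (iii). Define

$$\tau=-t_1,\qquad r_S=\min\{a\in A_S\mid a\ge t_{s(S)+1}\},\qquad e_S=r_S-t_{s(S)+1}.$$

The condition ensures that $r_S$ exists and that $\tau\ge0$, and we have $e_S\ge0$. By additivity,

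$$t_{s(S)}=r_S-e_S+\tau.\tag{5}$$

For groups of the first two kinds, $G_s(t_s)=0$. In group $s=s(S)+1$, the capacities created for $g$ are smaller than $sM+t_s$ exactly when $g<r_S$. Hence, $G_s(t_s)=2(r_S-m_S)$. With $R_1=R_0+2M\sum_Sm_S$, formula (3) becomes

$$\begin{aligned}R(\alpha)&=R_0-KM\tau+\sum_S\big[M(2r_S-2e_S+\tau)-2(M-\tau)(r_S-m_S)\big]\\&=R_1-2M\sum_Se_S-\tau\Big(KM-\sum_S\big(M+2(r_S-m_S)\big)\Big).\end{aligned}$$

Each of the $K/2-1$ terms of the last sum is at most $2M$. Therefore,

$$R(\alpha)\le R_1-2M\Big(\tau+\sum_Se_S\Big),\quad\text{with equality if }\tau=0.\tag{6}$$

Put $T=R_1-M/k$ and form instance (2), in which $\bar w=1$.

Suppose that $u$ solves All-Sums($h$). Take $\alpha_0=M$ and $\alpha_j=2^jM+u_j$ for $j\ge1$. Then $t_1=0$ and $t_{s(S)}=t_{s(S)+1}=u(S)\in A_S$. The condition of (iii) holds, and $\tau$ and all $e_S$ vanish. Thus, $R(\alpha)=R_1$. Since $\alpha(J)\le KM\le KM^2-M\le T$, property (ii) gives

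$$\Delta^*\le p-\frac1{kK}.$$

Conversely, suppose that $R(\alpha)>T$ for some $\alpha$. As $T\ge R_0-M$, property (iv) applies. After the re-numbering, (6) gives $\tau+\sum_Se_S<1/(2k)$. By (5) and additivity, every $S$ satisfies

$$\Big|r_S-\sum_{j\in S}r_{\{j\}}\Big|=\Big|(|S|-1)\tau+e_S-\sum_{j\in S}e_{\{j\}}\Big|<1.$$

The left-hand side is an integer, so it is zero. Hence, the numbers $u_j=r_{\{j\}}$ solve All-Sums($h$). By property (i), we conclude that $\Delta^*\ge p$ if All-Sums($h$) has no solution.

Now multiply all $\underline c_i$ and $d_i$ by $2kK$, and round the deviations up to integers. Since $\Gamma=1$ and $y_i\le1$, the rounding increases $F(y)$ by an amount in $[0,1)$. With $P=2kKp=k2^kn$, the two cases become

$$\Delta^*\le P-1\qquad\text{and}\qquad\Delta^*\ge P.$$

We have $n=\Theta(L)$ and $\underline c_i\in\{0,2kK\}$. Also, $d_i=O(n)$, because $T=O(M^2)$ and $a_i\ge M$.

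A solution of cost at most $(1+1/P)\Delta^*$ costs less than $P$ exactly in the first case. Its cost can be computed by linear programming, in polynomial time with an exponent independent of $k$. For large $k$, an $O(n^{(1-\varepsilon)k})$ time algorithm would therefore solve All-Sums($h$) in $O(L^{(1-\varepsilon/2)h})$ time. This contradicts Lemma 1. □

**Corollary 1.** *Assume SETH, and let $\varepsilon$ and $k\ge k_0$ be as in Theorem 1. If an algorithm finds a $(1+\delta)$-approximate solution in $O(n^a\delta^{-b})$ time for every $\delta\in(0,1]$, then $a+b>(1-\varepsilon)k$.*

**Proof.** Take $\delta=1/(k2^kn)$. □

**Comment 1.** *The number $k_0$ is not explicit, because SETH does not specify the clause width at which a given running time becomes impossible. A hardness result for $k=2$ is given in Section 5.*

## 4. $O(n^{k+1}\log n)$ time algorithm and an approximation scheme

In this section, time is measured in arithmetic operations and comparisons. For $\lambda\in\Lambda$ and $\theta\ge0$, define

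$$g_i(S)=\underline c_i\lambda(S)+\max\{0,\ d_i\lambda(S)-\theta\},\qquad H(\lambda,\theta)=\min\sum_{i\in N}g_i(S_i),$$

where the minimum is over the feasible families of patterns. Dualizing the maximum in Observation 1 gives

$$\Delta^*=\min\{\Gamma\theta+H(\lambda,\theta)\mid\lambda\in\Lambda,\ 0\le\theta\le\max_id_i\}.\tag{7}$$

Consider the $O(n)$ hyperplanes $\theta=d_i\lambda(S)$ and $\lambda_j=0$, where $i\in N$, $S\subseteq J$ and $j\in J$. They divide the $k$-dimensional domain in (7) into polytopes. For fixed patterns, the objective function is affine on each polytope. Thus, the minimum is attained in the set $V$ of their vertices, as shown by Tan and Gao [20, Theorem 3.1]. The set $V$ can be listed in $O(n^k)$ time by intersecting all $k$-tuples of hyperplanes.

It remains to compute $H$. We use the augmentation idea of $n$-fold integer programming [13].

**Lemma 4.** *The value $H(\lambda,\theta)$ and patterns attaining it can be found in $O(n\log n)$ time.*

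**Proof.** For $r\in\{0,\dots,p\}^J$, consider the same minimization with every $j$ required to belong to exactly $r_j$ patterns. For $r=0$, all patterns are empty. We reach $r=(p,\dots,p)$ by $kp$ unit increments.

Let $(S_i)$ be optimal for $r$. Among the optimal families after $r_j$ is increased by one, choose $(S_i')$ so that $I=\{i\mid S_i'\ne S_i\}$ is smallest. Write $\chi$ for the incidence vector. The vectors $\chi(S_i')-\chi(S_i)\in\{-1,0,1\}^J$, $i\in I$, sum to $\chi(\{j\})$.

No non-empty subfamily of these vectors sums to zero. Otherwise, exchanging the corresponding patterns between the two families would preserve the feasibility of both and the sum of their costs. Both would remain optimal, contradicting the choice of $(S_i')$.

Among the multisets with sum $\chi(\{j\})$ and no non-empty zero-sum part, none properly contains another. Their multiplicity vectors form an antichain in $\mathbb N^{3^k}$, which is finite by Dickson's lemma. Hence, $|I|\le\kappa$ for a constant $\kappa$ depending only on $k$.

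For every ordered pair $(S,S')$ of distinct patterns, keep the representatives with current pattern $S$ in a balanced search tree, in increasing order of $g_i(S')-g_i(S)$. Suppose that an optimal change of at most $\kappa$ patterns moves a representative from $S$ to $S'$ that is not among the first $\kappa$ of this tree. Then one of the first $\kappa$ is unchanged and can be moved instead at no greater cost. It therefore suffices to examine a constant number of changes. Each increment, including the update of the trees, takes $O(\log n)$ time. □

**Algorithm A.**

**Step 1** List the points of $V$.

**Step 2** Calculate $\Gamma\theta+H(\lambda,\theta)$ for every $(\lambda,\theta)\in V$, and keep a point with the smallest value.

**Step 3** Find optimal patterns for this point by Lemma 4, and output the corresponding alternatives.

**Theorem 2.** *For every fixed $k$, the problem $p$-Min-Max-Min can be solved in $O(n^{k+1}\log n)$ time. For $\delta\in(0,1]$, a $(1+\delta)$-approximate solution can be found in $O(\delta^{1-k}n^2\log n)$ time.*

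**Proof.** The first statement follows by using Lemma 4 in Step 2.

For the second, put $Q=\lceil k(1+1/\delta)\rceil$. Let $\lambda$ be optimal in Observation 1, and put $v_j=\lfloor Q\lambda_j\rfloor$. Then $Q-k\le v(J)\le Q$, and $\lambda'=v/v(J)$ satisfies $\lambda'\le(1+\delta)\lambda$. On non-negative vectors, $F$ is non-decreasing and positively homogeneous. The optimal patterns combined with $\lambda'$ therefore give a value of at most $(1+\delta)\Delta^*$.

There are $O(Q^{k-1})$ non-negative integer vectors $v$ with $Q-k\le v(J)\le Q$. For each of them, an optimal $\theta$ is among the $O(n)$ values $d_i\lambda'(S)$. Apply Lemma 4 to all these pairs $(\lambda',\theta)$ and keep the best result. □

## 5. Near-quadratic algorithm and 3SUM-hardness for two alternatives

For $k=2$, Step 2 can be performed without scanning all representatives at each point of $V$. We use two known results.

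- A set of $n$ points in the plane with weights from a commutative group can be preprocessed in $O(n^2)$ operations so that the total weight in a query triangle is found in $O(\log n)$ operations. See Goswami et al. [11] and Chan and Zheng [5, Theorem 2.8].
- If a polyhedron in $\mathbb R^3$ is defined by inequalities of encoding length $O(\beta)$, then a linear function of encoding length $O(\beta)$ can be maximized over it exactly with $\beta^{O(1)}$ time and calls to a separation oracle. See Grötschel et al. [12, Theorem 6.4.9].

**Theorem 3.** *Let $k=2$, let all $\underline c_i$ and $d_i$ be integers, and let each input number have at most $\beta$ bits, where $\beta\ge\log_2n$. Then $p$-Min-Max-Min can be solved in $n^2\beta^{O(1)}$ time.*

**Proof.** Preprocess the points $(\underline c_i,d_i)$ with the weights $(1,\underline c_i,d_i)\in\mathbb Z^3$ for triangle queries. Since $|V|=O(n^2)$, it suffices to calculate $H(\lambda,\theta)$ for a given point of $V$ in $\beta^{O(1)}$ time. The coordinates of this point have $O(\beta)$ bits.

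Following [6,20], introduce the interaction costs $\pi_i=g_i(\{0,1\})-g_i(\{0\})-g_i(\{1\})$. They are non-negative because $g_i(S)$ is a convex function of $\lambda(S)$ that vanishes at zero. Consider the linear program

$$\min\sum_{i\in N}\big(g_i(\{0\})x_i^0+g_i(\{1\})x_i^1+\pi_i\xi_i\big)$$

subject to

$$\sum_{i\in N}x_i^0=p,\qquad\sum_{i\in N}x_i^1=p,\qquad x_i^0+x_i^1-\xi_i\le1,\quad x_i^0,x_i^1,\xi_i\in[0,1],\quad i\in N.$$

Its matrix is the incidence matrix of a bipartite graph with negative unit columns appended, so it is totally unimodular. The optimal value is therefore $H(\lambda,\theta)$. Dualizing the two equations leaves an integral polytope for each $i$. This yields $H(\lambda,\theta)=\max_{\mu\in\mathbb R^2}\Phi(\mu)$, where

$$\Phi(\mu)=p\,\mu(J)+\sum_{i\in N}\min_{S\subseteq J}\{g_i(S)-\mu(S)\}.$$

Equivalently, we maximize $\phi$ over the polyhedron in $\mathbb R^3$ given by

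$$\phi\le p\,\mu(J)+\sum_{i\in N}\big(g_i(S_i)-\mu(S_i)\big)\quad\text{for all }S_1,\dots,S_n\subseteq J.\tag{8}$$

Each inequality has encoding length $O(\beta)$, since the numbers $g_i(S)$ have a common denominator of $O(\beta)$ bits. To separate a given point $(\mu,\phi)$, it suffices to find the inequality (8) for patterns that attain the minima in $\Phi(\mu)$.

Regard $g_i(S)-\mu(S)$ as a function of the point $(\underline c_i,d_i)$. At most three horizontal lines divide the plane into strips on which all four of these functions are affine. Within a strip, at most six lines determine their order. On each relatively open face of the resulting arrangement of $O(1)$ lines, one pattern is thus a minimizer throughout, and its value is affine.

The coefficients of the required inequality are determined by the number of input points in each face and by the sums of their coordinates. Triangulate the arrangement within a bounding box of the input points. These quantities are then obtained from $O(1)$ queries with possibly degenerate triangles, subtracting the contributions of shared boundaries. Thus, a separation step takes $O(\log n)$ arithmetic operations, and $H(\lambda,\theta)$ is found in $\beta^{O(1)}$ time. □

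In the problem 3SUM [8], we are given non-empty sets $A_1,A_2,A_3\subseteq\{0,\dots,L\}$ with at most $\nu$ elements each, where $1\le L\le\nu^{O(1)}$. The question is whether $u_1+u_2=u_3$ for some $u_s\in A_s$.

**Theorem 4.** *The problem 3SUM reduces in $O(\nu\log\nu)$ time to calculating $\Delta^*$ for one instance of $p$-Min-Max-Min with $k=2$, $\Gamma=1$, $n\le6\nu$, $p=n/2$, and integer data of magnitude $\nu^{O(1)}$.*

**Proof.** Here $K=4$. Put $M=300L^2$ and $m_s=\min A_s$. For each $a\in A_s$, place the capacity $sM+a$ in group $s$. Its weight is the distance from $a$ to the next element of $A_s$, or $M-(a-m_s)$ if $a$ is the largest element. This is a ladder with $W_s=M$.

Under the condition of (iii), put $r_s=\min\{a\in A_s\mid a\ge t_s\}$ and $e_s=r_s-t_s\ge0$. The weights telescope to $G_s(t_s)=r_s-m_s$. With $R_1=R_0+M(m_1+m_2+m_3)$, formula (3) gives

$$R(\alpha)=R_1-M\sum_{s=1}^3e_s-\sum_{s=1}^3(t_s-t_{s-1})(r_s-m_s).$$

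Since $-24L\le t_s\le L$, the last sum has absolute value at most $75L^2=M/4$. Put $T=R_1-M/2$ and form instance (2).

If $u_1+u_2=u_3$ with $u_s\in A_s$, then $\alpha=(M+u_1,\,2M+u_2)$ has $t_s=u_s$ and $e_s=0$. Hence, $R(\alpha)\ge T+M/4$. As $\alpha(J)\le4M\le T$, property (ii) gives $\Delta^*\le\bar wp-1/16$.

Conversely, if $R(\alpha)>T$, then property (iv) applies and $e_1+e_2+e_3<3/4$. Since $t_3=t_1+t_2$, we obtain $|r_3-r_1-r_2|<1$, so $r_1+r_2=r_3$. By property (i), $\Delta^*\ge\bar wp$ if the 3SUM instance has no solution.

Multiplying all $\underline c_i$ and $d_i$ by 32 and rounding the deviations up makes the data integral. It leaves a gap of at least one between the two cases. □

## 6. Conclusion

For a single representative, the algorithm of Brauner, Gurevsky and Kovalyov [3] has a running time exponent independent of the number of alternatives. We have shown that, under SETH, the best exponent is $(1+o(1))k$ as $k$ grows when $p$ is part of the input. This is so even for unit budget, two nominal costs and small integer data. For two alternatives and polynomially bounded integer data, the exponent has been reduced from three to two, and any further reduction would apply to 3SUM as well.

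Our hard instances have $p=n/2$, and they do not determine the exponent for a fixed $p\ge2$. It would also be of interest to decide whether the lower bound can be raised to $n^{k-O(1)}$, and whether the running time in Theorem 3 can be made independent of the encoding length.
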